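# Minmax Folk Theorems from a Single Public Bit, with an Application to Demand Side Management

Claude

*Autonomous unpublished manuscript*

***Abstract*—**Under critical peak pricing, the price tells consumers one bit per day: whether the peak tariff was triggered. When the load is noisy, this bit is too coarse for the standard folk theorem, and in some games public strategies then sustain no cooperation at all. We show that private strategies recover the minmax folk theorem with no messages, no mediator and no public randomization. The results concern finite stage games, patient players, and payoffs in the interior of the feasible and individually rational set. Let $n$ be the largest number of actions of any player. First, suppose that the bit is monotone in the actions and that at least four players have $n$ actions. Then the folk theorem holds for a generic bit and for every Gaussian threshold bit, and the same strategies remain an equilibrium whatever else the players observe about the past. With three players, this robust conclusion fails on an open set of monotone bits. Second, if at least six players have $n$ actions, monotonicity can be dropped: the folk theorem holds in sequential equilibrium for generic public monitoring with any finite number of signals, even two.

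***Keywords—Repeated Games; Folk Theorem; Imperfect Public Monitoring; Private Strategies; Demand Side Management; Critical Peak Pricing.***

## I. INTRODUCTION

*Demand Side Management (DSM)* asks consumers to bear some discomfort so that the peak load, and with it everybody's bill, goes down. Song, Xiao and van der Schaar [1] modeled this as a repeated game under *Critical Peak Pricing (CPP)*. In their mechanism, consumers take turns shifting their load, and a high price ends the cooperation. The public history is therefore one bit per day.

That mechanism relies on a noiseless load, for which a high price proves that somebody deviated. With noise, the bit proves nothing, does not say who deviated, and cannot distinguish among a consumer's several ways of deviating. The analysis in [1] is also confined to *public* strategies, which depend only on past prices. This restriction is harmless for pure strategies, but not for mixed ones. We therefore ask how much a single noisy public bit can sustain, in a general game, once the restriction is lifted.

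### *A. Related Work*

The folk theorem of Fudenberg, Levine and Maskin [2] uses public strategies. Its pairwise full rank condition needs at least $n_i+n_j-1$ signals, where $n_i$ and $n_j$ are the numbers of actions of any two players. Radner, Myerson and Maskin [3] showed that public strategies can be inefficient with two signals. Van der Schaar, Xiao and Zame [4] obtained efficient outcomes with two signals in a class of resource sharing games.

*Private* strategies also depend on a player's own past actions. Kandori and Obara [5] showed that they can improve on public strategies in two-player games. Sugaya [6] proved a generic two-player folk theorem for private monitoring, provided that the signal sets are sufficiently large.

The closest result is that of Kandori [7]. He removed the condition on the number of signals for generic symmetric games with at least four players, by letting players randomize and then announce their actions through noiseless cheap talk. Mediation and communication are also used for this purpose in [8], [9]. We do not know of an earlier minmax folk theorem for general games that uses two public signals and no other channel.

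Table I summarizes the comparison.

TABLE I. COMPARISON WITH EXISTING WORKS

| | **Signals** | **Messages** | **Games** | **Conclusion** |
|---|---|---|---|---|
| [1] | One noiseless bit | Recommendations | DSM | Efficient rotation |
| [2] | At least $n_i+n_j-1$ | None | General | Folk theorem |
| [4] | Two | None | Resource sharing | Some efficient payoffs |
| [6] | Many, private | None | Two players | Folk theorem |
| [7] | Few, public | Cheap talk | Generic symmetric, four or more players | Folk theorem |
| Theorem 2 | One monotone bit, plus anything else | None | Four or more players with $n$ actions | Folk theorem for generic or Gaussian bits |
| Theorem 4 | Two or more, public | None | Six or more players with $n$ actions | Folk theorem for generic signals |

### *B. Our Contributions*

We borrow several ideas. Using players' own random actions as extra signals is due to Kandori [7]. Letting third parties determine the transfer between two players is due to Kandori and Matsushima [10]. Blocks that end with signaling through actions appear in [6], [11], and our recursive argument follows [2], [12].

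The remaining difficulty is that every report must pass through the same bit that all the players influence. A report determines a large transfer between two players, so both want to distort it. We do not prevent this. We let both push the bit as hard as they can, and place the report in the part of its distribution that they cannot undo.

The main contributions are as follows:

- *A robust folk theorem:* For a monotone bit satisfying a rank condition, we construct equilibria that survive any additional observation of the past. The condition holds generically, and for every Gaussian threshold, if four players have the largest number of actions.
- *Sharpness:* With three players, this robust folk theorem fails on an open set of monotone bits.
- *No condition on the number of signals:* If six players have the largest number of actions, the minmax folk theorem holds for generic public monitoring.
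- *Noisy CPP:* Under the assumptions of Section IV, we determine the limit set of equilibrium costs of the DSM game with Gaussian load noise.

Section II describes the model. Section III states the results and describes the strategies. Section IV treats CPP, and Section V concludes. The proofs are in the Appendix.

## II. SYSTEM MODEL

### *A. Repeated Game*

The players are $\mathcal N=\{1,\dots,N\}$. Player $i$ has a finite action set $\mathcal A_i$ with $n_i\ge2$ elements, and an expected stage payoff $u_i(a)$ for $a\in\mathcal A=\prod_i\mathcal A_i$. We write $n=\max_i n_i$, and $N^*$ for the number of players with $n_i=n$. Functions on $\mathcal A$ are extended multilinearly to profiles $\alpha$ of independent mixed actions.

On each day $t=0,1,\dots$, the players act simultaneously. A public signal $y^t$ is then drawn from a finite set $Y$, with $|Y|\ge2$, according to $\rho(y\mid a^t)>0$. We fix one signal $y^*$, call $e^t=\mathbf 1\{y^t=y^*\}$ the *bit*, and write $\rho(a)=\rho(y^*\mid a)$. Unless stated otherwise, a player observes only its own actions and the public signals. Its long-term payoff is the expectation of $(1-\delta)\sum_t\delta^tu_i(a^t)$.

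The set of feasible and individually rational payoffs is

$$V^*=\Big\{v\in\operatorname{conv}u(\mathcal A):\ v_i\ge\min_{\alpha_{-i}}\max_{a_i}u_i(a_i,\alpha_{-i})\ \text{ for all } i\Big\}.$$

### *B. Monitoring*

The bit is *monotone* if each player $i$ has a *top* action and a *bottom* action which, for every $a_{-i}$, are the unique maximizer and the unique minimizer of $\rho(\cdot,a_{-i})$. The main example is a *Gaussian threshold bit*,

$$\rho(a)=\Phi\Big(\frac{l_{th}-\sum_i\ell_i(a_i)}{\sigma}\Big). \tag{1}$$

Here $\Phi$ is the standard normal distribution function, $\sigma>0$, and the loads $\ell_i(a_i)$, $a_i\in\mathcal A_i$, are distinct for each $i$.

For $i\neq k$, let $D_{ik}(\alpha)$ be the $n_i\times n_k$ matrix with entries $\rho(a_i,a_k,\alpha_{-ik})$. Given a pair $i\ne j$, we call the remaining players its *witnesses*. Let $D_i(\alpha)$ consist of the matrices $D_{ik}(\alpha)$ for all witnesses $k$, placed side by side, and define $D_j(\alpha)$ likewise.

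*Condition (R):* For every $i\ne j$:

1. For some $\alpha$, the matrix obtained by stacking $D_i(\alpha)$ on $D_j(\alpha)$ has rank $n_i+n_j-1$.
2. For each $a_j$, there is some $\alpha$ with $\alpha_j=a_j$ at which $D_i(\alpha)$ has rank $n_i$.

The first rank is the largest possible, because

$$\alpha_i^{\mathsf T}D_{ik}(\alpha)=\alpha_j^{\mathsf T}D_{jk}(\alpha)\quad\text{for every witness }k. \tag{2}$$

A property is *generic* if it holds outside a closed set of signal distributions of Lebesgue measure zero.

### *C. Robust Equilibrium*

A strategy profile is a *robust equilibrium* if two conditions hold. Each strategy depends only on the player's own past actions and the past bits. Moreover, after every history of action profiles and bits, each continuation strategy is a best response to the others. This is the belief-free property of [13].

By the one-shot deviation principle, such a strategy is optimal even for a player who sees all past actions. Now give the players any further finite signals at the end of each day, arbitrarily correlated, subject only to $\Pr(e^t=1\mid\text{past},a^t)=\rho(a^t)$. The opponents ignore these signals, so a robust equilibrium remains a sequential equilibrium with the same payoffs.

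### *D. Problem Formulation*

We say that the *folk theorem holds* in a class of equilibria if the following is true for every $u$. For each compact $K\subset\operatorname{int}V^*$, there is $\underline\delta<1$ such that, for all $\delta\in(\underline\delta,1)$, every $v\in K$ is the payoff of an equilibrium in that class. We ask for which $\rho$ this is the case.

## III. EQUILIBRIUM STRATEGIES

### *A. Benchmark – Public Strategies*

We first record how badly public strategies can do.

*Theorem 1:* Let $N\ge4$, $|Y|=2$ and $\mathcal A_i=\{0,1,2\}$, and let $\rho(a)$ be strictly decreasing in each $a_i$. Let $u_i(a)=\sum_{j\ne i}\mathbf 1\{a_j=1\}-\mathbf 1\{a_i=1\}$. Then $V^*$ has nonempty interior and contains $(N-2,\dots,N-2)$. Yet, for every $\delta$, every Nash equilibrium in public strategies gives each player zero.

*Proof:* See Appendix A. □

The cooperative action cannot be enforced here at any profile. Thus the failure is not only one of identifying the deviator.

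### *B. Monotone Bits*

*Theorem 2:* If the bit is monotone and satisfies (R), the folk theorem holds in robust equilibria. If $N^*\ge4$, then (R) holds generically, and it holds for every Gaussian threshold bit.

*Proof:* See Appendices B and C. □

Monotone bits form an open set, so Theorem 2 applies to almost all of them when $N^*\ge4$. By Section II-C, it gives a folk theorem for *every* finite private monitoring structure that includes one such public bit. No rank, independence or accuracy assumption is placed on the private signals.

The number four cannot be lowered.

*Theorem 3:* For three players with three actions each, there is a nonempty open set of monotone bits for which the folk theorem fails in robust equilibria.

*Proof:* See Appendix D. □

### *C. Arbitrary Public Signals*

Without monotonicity, two players with opposite interests in the bit may have to randomize, as in matching pennies. A single witness may then be unable to move the bit in a way that they cannot counter. Several witnesses together can do so, even though they share no private information.

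*Theorem 4:* If $N^*\ge6$, then for every finite $Y$ with $|Y|\ge2$, the folk theorem holds in sequential equilibrium for generic $\rho$.

*Proof:* See Appendices B and E. □

In particular, two signals suffice for six players who each have any common number of actions. Theorem 4 does not assert robustness to additional signals.

### *D. Implementation*

Play is divided into blocks, as in Table II. The "transfers" are changes in the promised continuation payoffs, so no money changes hands.

TABLE II. ONE BLOCK OF PLAY

| **Step** | **Description** |
|---|---|
| Input | The promised payoff determines welfare weights $\lambda$ and a mixed profile $\alpha$. |
| Main days | The players use $\alpha$ for $T$ days and remember their own actions. |
| Reports | Each audited player has a partner. Their witnesses adjust their mixed actions according to what they remember. The resulting bit moves payoff between the player and its partner. |
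| Corrections | Bounded transfers make the reports exactly incentive-compatible. |
| Update | The block's public signals determine the next promised payoff. |

The large transfers cancel under the weights $\lambda$. Everything else costs a bounded amount per block, which is negligible for large $T$.

## IV. APPLICATION TO CRITICAL PEAK PRICING

Consider the game of [1] with one critical peak slot. Consumer $i$ chooses from a finite menu of consumption patterns with the same total energy and with distinct peak loads $\ell_i(a_i)\ge0$. Its desired pattern $\bar a_i$ has the largest peak load. The peak price is $p_{Lo}$ if the total load plus an independent $\mathcal N(0,\sigma^2)$ disturbance is at most $l_{th}$, and is $p_{Hi}$ otherwise. Up to a constant, the expected daily cost is

$$c_i(a)=(p_{Hi}-p_{Lo})\,\ell_i(a_i)\,(1-\rho(a))+d_i(a_i),$$

where $\rho$ is given by (1) and the discomfort satisfies $d_i(\bar a_i)=0$. As for the medium-discomfort consumers of [1], assume that

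$$d_i(a_i)>(p_{Hi}-p_{Lo})\,\ell_i(\bar a_i)\quad\text{for all }a_i\ne\bar a_i. \tag{3}$$

Let $\mathcal C^*$ be the set of feasible cost vectors $C$ with $C_i\le c_i(\bar a)$ for all $i$.

*Corollary 1:* Suppose that $N^*\ge4$, that (3) holds, and that $\mathcal C^*$ has nonempty interior. Whatever else the consumers observe about the past, every equilibrium cost vector lies in $\mathcal C^*$. Every interior point of $\mathcal C^*$ is the cost vector of a robust equilibrium for all $\delta$ close enough to 1.

*Proof:* By (3), $\bar a_i$ is strictly dominant. Using it every day costs at most $c_i(\bar a)$, which proves the first claim. It also shows that $c_i(\bar a)$ is the minmax cost, so $V^*=-\mathcal C^*$ for $u=-c$. Theorem 2 gives the second claim. □

The discomfort functions are otherwise arbitrary, the noise can have any positive variance, and no individual meter reading is used.

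## V. CONCLUSIONS

We proved two minmax folk theorems that require only one noisy public bit. The first covers generic monotone bits and Gaussian thresholds when four players have the largest number of actions. It is robust to all other information about the past, and in that form it fails with three players. The second covers generic public monitoring when six players have the largest number of actions.

We have not settled the generic case with fewer than six such players. The required patience also depends on the population size and on the noise, and some such dependence is unavoidable [14].

## APPENDIX

### *A. Proof of Theorem 1*

The minmax payoffs are zero. The feasible set is the image of $[0,1]^N$ under the invertible matrix $\mathbf 1\mathbf 1^{\mathsf T}-2I$, and it contains $(N-2)\mathbf 1$. Hence $V^*$ has nonempty interior.

Every public history has positive probability. Against public strategies, a player's continuation value depends only on the public history, so its expectation is affine in today's probability $\rho$. Action 1 gives a probability between those given by actions 0 and 2, and a stage payoff that is lower by one. It is therefore strictly worse than one of them, and is never used. □

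### *B. Blocks and Reports*

A *block* consists of $L$ days, strategies that depend only on events within those days, and a transfer vector $x$ that depends on the block's public signals. Player $l$ maximizes the expectation of $\sum_{t<L}\delta^tu_l(a^t)+x_l$. Let $U$ be the vector of expected discounted stage payoffs under the strategies.

The block is *stable* if the strategies form a Nash equilibrium. It is *robust* if, in addition, it uses the signals only through the bits, and the strategies are optimal after every history for a player who sees all past actions.

For a unit vector $\lambda$, we say that $\alpha$ is *enforced at bounded cost* if there are constants $L_0$ and $C$ with the following property. For every large $T$, and all $\delta$ close enough to 1 given $T$, there is a stable block with $L=T+L_0$ and

$$\|U-Tu(\alpha)\|\le C,\qquad|\lambda\cdot x|\le C,\qquad\|x\|\le CT^2. \tag{4}$$

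The last two bounds must hold for every signal sequence.

*Lemma 1:* Suppose that, for each $\lambda$ and each $v\in\operatorname{int}V^*$, some $\alpha$ with $\lambda\cdot u(\alpha)>\lambda\cdot v$ is enforced at bounded cost. Then the folk theorem holds in sequential equilibrium. If the blocks are robust, it holds in robust equilibrium.

*Proof:* A compact subset of $\operatorname{int}V^*$ is covered by finitely many closed balls inside $\operatorname{int}V^*$. It suffices to treat one such ball $B$, with center $c$ and radius $r$. For a block and a promise $v'\in B$, define the continuation payoff

$$w=\delta^{-L}\big[v'-(1-\delta)(U+\mathbb Ex-x)\big].$$

Then $(1-\delta)U+\delta^L\mathbb Ew=v'$, and $w$ creates the same incentives as $x$. For fixed $T$,

$$w-v'=(1-\delta)(Lv'-U-\mathbb Ex+x)+O((1-\delta)^2).$$

Let $v$ be on the boundary of $B$, and put $\lambda=(v-c)/r$. By (4),

$$\lambda\cdot(Lv-U-\mathbb Ex+x)\le-T\,\lambda\cdot(u(\alpha)-v)+O(1).$$

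Fix $T$ so large that the right side is at most $-1$. Expanding $\|w-c\|^2$ shows that $w\in B$ for every signal sequence, for all $v'\in B$ near $v$, and for all $\delta$ near 1. If instead $v$ is interior to $B$, the same conclusion holds for a one-day block that plays a stage Nash equilibrium with $x=0$. By compactness, a single threshold on $\delta$ serves all of $B$.

Concatenate the blocks, using $w$ as the next promise. The promises are bounded, so they equal the actual payoffs. Opponents ignore their private information from earlier blocks. Hence no deviation is profitable, by dynamic programming over blocks. Robust blocks give a robust equilibrium in the same way.

In general we obtain a Nash equilibrium. By full support, a player reaches an off-path history only through its own deviation. Replacing its behavior at those histories by a best response under Bayes' rule changes neither the outcome nor any other player's problem. This gives a sequential equilibrium, as in [15]. □

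*Choice of profile.* A rank condition is the nonvanishing of a polynomial in $\alpha$. If it holds at one profile, it holds on an open dense set. The same is true within each face $\alpha_j=a_j$. Given $\lambda$ and $v$, we can therefore choose $\alpha$ with $\lambda\cdot u(\alpha)>\lambda\cdot v$ as follows.

- *Case 1: $\lambda$ has at least two nonzero coordinates.* Take $\alpha$ with full support, near a maximizer of $\lambda\cdot u$, such that the rank conditions hold for all pairs. Put $I=\mathcal N$.
- *Case 2: only $\lambda_h$ is nonzero.* Take $\alpha_{-h}$ with full support, near a maximizer of $\lambda_h\max_{a_h}u_h(a_h,\cdot)$, such that the rank conditions with $j=h$ hold for every $a_h$. Let $\alpha_h$ be a pure best response. Put $I=\mathcal N\setminus\{h\}$.

Each audited player $i\in I$ receives a partner $j(i)\neq i$ with $\lambda_{j(i)}\ne0$. Let $W_i$ be the set of witnesses of this pair, and define

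$$\kappa_i=-\lambda_i/\lambda_{j(i)},\qquad m_i(a_i)=u_i(\alpha)-u_i(a_i,\alpha_{-i}).$$

All witnesses have full support, and $\alpha_i\cdot m_i=0$. In Case 2, every $\kappa_i$ is zero. From now on we take $\delta^L\ge1/2$.

*Lemma 2:* Let $b\in\mathcal A$ and $s\in\{\pm1\}^N$ be such that each $b_l$ uniquely maximizes $s_l\rho(\cdot,b_{-l})$. Let $s_k=1$. On any day $t$, player $k$ can *send* a number $q\in[0,1]$ while the others play $b_{-k}$, in the following sense. There are bounded transfers and a bounded *reading* $\hat q$, both functions of that day's bit and independent of $q$, such that:

1. $\hat q$ is decreasing in the bit, and $\mathbb E\hat q=q$.
2. Player $l$'s expected discounted stage payoff plus transfer is $\delta^t\gamma_l+\gamma_l'q$, where $\gamma_l,\gamma_l'$ do not depend on $t$ and $\gamma_k'=0$.
3. For every $q$, all players are best responding. This remains true if each $l\ne k$ receives an additional payment $\phi_l(e)$ with $s_l\phi_l$ nondecreasing.

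*Proof:* Let

$$\theta_k=\max_{a_k\ne b_k}\frac{u_k(a_k,b_{-k})-u_k(b)}{\rho(b)-\rho(a_k,b_{-k})},$$

and let $b_k'$ attain the maximum. Both $b_k$ and $b_k'$ maximize $u_k+\theta_k\rho$ against $b_{-k}$.

Choose $\eta\in(0,1)$ so small that each $b_l$, $l\ne k$, still uniquely maximizes $s_l\rho$ when $k$ plays $b_k'$ with probability at most $\eta$, and $b_k$ otherwise. For $l\neq k$, put $\theta_l=s_l\Theta$, with $\Theta$ so large that $b_l$ then also maximizes $u_l+\theta_l\rho$.

To send $q$, player $k$ plays $b_k'$ with probability $\eta q/(2\delta^t)$. Player $l$ receives $\delta^t\theta_le$, and the reading is

$$\hat q=\frac{2\delta^t(\rho(b)-e)}{\eta\,(\rho(b)-\rho(b_k',b_{-k}))}.$$

The three claims follow by substitution. □

We will use the following consequence of part 2. Suppose that $k$ sends several numbers with a fixed sum, using the same $b$. Then each player's expected total from those days, excluding additional payments, does not depend on the numbers.

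### *C. Proof of Theorem 2*

*Scores.* Choose $\alpha$ as in Appendix B. For each $i\in I$, with $j=j(i)$, there are vectors $g_{ik}\in\mathbb R^{\mathcal A_k}$, $k\in W_i$, such that

$$\sum_kD_{ik}(\alpha)g_{ik}=m_i,\qquad\kappa_i\sum_kD_{jk}(\alpha)g_{ik}=0. \tag{5}$$

In Case 1, (R) and (2) show that the stacked matrix maps onto the hyperplane $\{(\mu_i,\mu_j):\alpha_i\cdot\mu_i=\alpha_j\cdot\mu_j\}$, which contains $(m_i,0)$. In Case 2, we have $\kappa_i=0$ and use the second part of (R).

The players use $\alpha$ for $T$ days. From its actual actions, witness $k$ then computes

$$F_{ik}=\sum_{t<T}\delta^te^t\,\frac{g_{ik}(a_k^t)}{\alpha_k(a_k^t)}.$$

Fix a constant $M>0$ such that $|F_{ik}|\le MT$ always.

*Reports.* For each $i\in I$ and $k\in W_i$, add two days. Everybody's base action $b_l$ is its top action, except that $j(i)$ uses its bottom action if $\kappa_i<0$. By Lemma 2, player $k$ sends $q=\frac12(1-F_{ik}/(MT))$ on the first day and $1-q$ on the second.

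Let $\hat F_{ik}=MT(1-2\hat q)$, using the first day's reading. Player $i$ receives $\hat F_{ik}$ and its partner receives $\kappa_i\hat F_{ik}$. The quantity $\hat F_{ik}$ is increasing in the bit and has mean $F_{ik}$. Both payments therefore have the monotonicity required in Lemma 2.

*Incentives.* No report affects a later report. By Lemma 2, the prescribed actions are optimal on every report day, whatever the players know. Given the history of the main days, player $l$'s expected total from the report days is a constant plus

$$\mathbf 1\{l\in I\}\sum_{k\in W_l}F_{lk}+\sum_{i:\,j(i)=l}\kappa_i\sum_{k\in W_i}F_{ik}. \tag{6}$$

Suppose that $l\in I$ plays $a_l$ on main day $t$, after any history. By (5), that day's expected contribution to (6) is $\delta^tm_l(a_l)$. Together with the stage payoff, this gives $\delta^tu_l(\alpha)$ for every $a_l$, so $l$ is indifferent. In Case 2, (6) vanishes for player $h$, who plays a stage best response. The block is therefore robust.

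Since $\lambda_i+\kappa_i\lambda_{j(i)}=0$, the payments $\hat F_{ik}$ cancel in $\lambda\cdot x$. All other transfers, and the number of report days, are bounded independently of $T$. Hence (4) holds, and Lemma 1 applies.

*Gaussian thresholds.* For distinct $x_1,\dots,x_r$ and distinct $z_1,\dots,z_r$, the matrix $[\Phi(x_\mu-z_\nu)]$ is nonsingular. Indeed, a nontrivial combination of the functions $\Phi(\cdot-z_\nu)$ tends to zero at $-\infty$. Its derivative is a positive function times a nontrivial sum of $r$ real exponentials, and so has at most $r-1$ zeros. By Rolle's theorem, the combination itself has at most $r-1$ zeros.

Fix $i\ne j$. Since $N^*\ge4$, two witnesses have $n$ actions. Take a pure profile at which $i$ and one of these witnesses use their smallest loads, while $j$ and the other use their largest loads. Each entry of the stacked matrix is $\Phi$ evaluated at a constant, minus a row offset, minus a column offset. There are $n_i+n_j-1$ distinct row offsets and at least $2n-1$ distinct column offsets. The rank is therefore $n_i+n_j-1$.

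At any pure profile, $D_i$ has $n_i$ distinct row offsets and at least $n$ distinct column offsets, so it has rank $n_i$. This proves (R). The minors used are polynomials in $\rho$ that are nonzero at (1), so (R) is also generic. □

### *D. Proof of Theorem 3*

Let $\mathcal A_i=\{0,1,2\}$ and $u_i(a)=2\sum_{j\ne i}\mathbf 1\{a_j=0\}-\mathbf 1\{a_i=0\}$. The minmax payoffs are zero, and $V^*$ has nonempty interior and contains $(3,3,3)$. Also,

$$u_1(\alpha)+u_2(\alpha)=\alpha_1(0)+\alpha_2(0)+4\alpha_3(0)\le6.$$

Define the monotone bit $\rho_0(a)=0.9-0.05\,[\psi_1(a_1,a_3)+\psi_2(a_2,a_3)+2a_3]$, where $\psi_i(0,\cdot)=0$ and

$$\psi_1(1,\cdot)=(1,1,1),\quad\psi_1(2,\cdot)=(4,4,5),\quad\psi_2(1,\cdot)=(1,2,1),\quad\psi_2(2,\cdot)=(4,3,5).$$

Consider the three equations

$$\rho(\alpha_1',\alpha_2,a_3)=\rho(\alpha_1,\alpha_2',a_3),\qquad a_3=0,1,2. \tag{7}$$

When $\rho=\rho_0$ and $\alpha_1(0)=\alpha_2(0)=1$, they are solved by uniform $\alpha_1'$ and $\alpha_2'$. The four vectors above span $\mathbb R^3$, so nearby solutions exist under small perturbations. Thus there is $\epsilon>0$ with the following property. If $\rho$ is near $\rho_0$ and $\alpha_1(0)+\alpha_2(0)>2-\epsilon$, then (7) has a solution in which the stage gains of the two deviations sum to at least 1.

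Fix such a $\rho$ and any $\delta$. Let $\bar v$ be the supremum of $v_1+v_2$ over robust equilibria. Take one robust equilibrium, with first-day profile $\alpha$ and continuation payoffs $w_i(a,e)$. Every continuation is again robust, so $w_1+w_2\le\bar v$. Moreover, $w_i$ is a best-response value against the other players' continuations, so it does not depend on $a_i$.

Put $\bar w_1(a_3,e)=\max_{a_2}w_1$ and $\bar w_2(a_3,e)=\max_{a_1}w_2$. Then $\bar w_1+\bar w_2\le\bar v$. Hence the expected loss is a sum of expectations of nonnegative variables:

$$\Lambda:=\bar v-\mathbb E(w_1+w_2)=\mathbb E(\bar v-\bar w_1-\bar w_2)+\mathbb E(\bar w_1-w_1)+\mathbb E(\bar w_2-w_2).$$

Suppose that $\alpha_1(0)+\alpha_2(0)>2-\epsilon$, and let $\mathbb E_i'$ denote expectation under the deviation $\alpha_i'$. By (7), both deviations give the same law of $(a_3,e)$. A deviation by $i$ multiplies the probability of each $(a_{-i},e)$ by at most $K=1/\min_a\min\{\rho(a),1-\rho(a)\}$. Therefore

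$$\mathbb E_1'w_1+\mathbb E_2'w_2\ge\bar v-K\Lambda.$$

Adding the two incentive constraints gives $1-\delta\le\delta K\Lambda$. It follows that $v_1+v_2\le(1-\delta)(6-1/K)+\delta\bar v$.

If instead $\alpha_1(0)+\alpha_2(0)\le2-\epsilon$, then $v_1+v_2\le(1-\delta)(6-\epsilon)+\delta\bar v$. Taking the supremum gives $\bar v\le6-\min\{\epsilon,1/K\}$ for every $\delta$. This excludes the interior points of $V^*$ near $(3,3,3)$. □

### *E. Proof of Theorem 4*

**Step 1: The generic conditions.** Fix a pair $i\ne j$ and profiles $\alpha,\beta$. For each witness $k$, let $G_k$ be an $n_k\times n_k$ matrix whose rows sum to zero. Consider the linear map

$$(G_k)_k\mapsto(M_i,M_j),\qquad M_l=\sum_kD_{lk}(\alpha)\,G_k\,D_{lk}(\beta)^{\mathsf T},\quad l\in\{i,j\}. \tag{8}$$

By (2), its image lies in the hyperplane

$$H=\{(M_i,M_j):\alpha_i^{\mathsf T}M_i\beta_i=\alpha_j^{\mathsf T}M_j\beta_j\}.$$

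We require three conditions.

- (G1) $\rho(a)$ has a unique maximizer in $\mathcal A$.
- (G2) For all $l\ne k$, all $y$ and all $a_{-lk}$, the matrix $[\rho(y\mid a_l,a_k,a_{-lk})]_{a_l,a_k}$ has maximal rank.
- (G3) For all $i\ne j$ and $s\in\{\pm1\}$, there is a profile $\beta$ with the following properties. The witnesses mix uniformly, $\beta_i$ maximizes $\rho(\cdot,\beta_{-i})$, and $\beta_j$ maximizes $s\rho(\cdot,\beta_{-j})$. For every pure $\alpha$, the map (8) is onto $H$.

The first two conditions are plainly generic. For (G3), fix $i,j,s$, and regard $\rho(\cdot)$ as an arbitrary vector in $\mathbb R^{\mathcal A}$. Let $\bar\rho(b_i,b_j)$ be its average over the witnesses' actions. For each $\bar\rho$, fix a Nash equilibrium $(\beta_i,\beta_j)$ of the game $(\bar\rho,s\bar\rho)$.

We claim that, for each $\bar\rho$ and each pure $\alpha$, some $\rho$ with average $\bar\rho$ makes (8) onto $H$. Granting this, failure is confined to the zeros of a nonzero polynomial on each affine fiber $\{\bar\rho=\text{const}\}$. The set where (G3) fails is semialgebraic, and it is null by Fubini's theorem. Its closure is therefore also null.

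To prove the claim, let $Q$ be the set of witness profiles that differ from the one in $\alpha$ in at most one coordinate. For each $(b_i,b_j)$, we can independently prescribe the values of $\rho(b_i,b_j,\cdot)$ on $Q$ and its averages conditional on each single witness's action, provided that these averages have the common mean $\bar\rho(b_i,b_j)$.

Indeed, a linear dependence between these two sets of functionals would give a nonzero additive function $\sum_k\varphi_k(b_k)$ that vanishes outside $Q$. Hold two coordinates away from $\alpha$ and vary a third. This shows that each $\varphi_k$ is constant, so the function is zero.

Choose four witnesses with $n$ actions, and assign two to $i$ and two to $j$. Let $o(k)\in\{i,j\}$ be the player to which $k$ is assigned. On $Q$, prescribe

$$\rho(b)=1+\sum_kE_k(b_{o(k)},b_k),$$

with the sum taken over these four witnesses. Choose the matrix $E_k$ so that its column $\alpha_k$ is zero and $\mathbf 1\mathbf 1^{\mathsf T}+E_k$ has full row rank.

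Prescribe the average conditional on $b_k$ to be $\bar\rho(b_i,b_j)+R_k(b_{o(k)},b_k)$ for these four witnesses, and $\bar\rho(b_i,b_j)$ for any others. Choose each $R_k$ with zero row sums, so that the column spaces of the two matrices assigned to a player $l$ together span $\mathbb R^{\mathcal A_l}$. This is possible because $2(n-1)\ge n_l$.

Let $o(k)=i$. Then $D_{ik}(\alpha)=\mathbf 1\mathbf 1^{\mathsf T}+E_k$ has full row rank, and all rows of $D_{jk}(\alpha)$ are equal. Furthermore,

$$G_kD_{ik}(\beta)^{\mathsf T}=G_kR_k^{\mathsf T},\qquad G_kD_{jk}(\beta)^{\mathsf T}=G_kR_k^{\mathsf T}\beta_i\mathbf 1^{\mathsf T}.$$

The two witnesses assigned to $i$ thus produce an arbitrary $M_i$, together with a constant matrix $M_j$. Symmetrically, the other two produce an arbitrary $M_j$, together with a constant $M_i$. These two families span $H$, which proves the claim.

**Step 2: Paying a bounded function of other players' data.**

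*Lemma 3:* Assume (G1). Suppose that each $k\ne l$ holds a datum $\zeta_k$ in a fixed finite set, and let $f(\zeta_{-l})$ be bounded. The function $f$ may also depend on earlier public signals. Then there is a phase of bounded length, with bounded transfers, in which compliance is optimal whatever the players know. Player $l$'s expected total from the phase is $f(\zeta_{-l})$ plus a constant, and every other player's is constant.

*Proof:* Apply Lemma 2 with $b$ the maximizer of $\rho$. For each $k\ne l$ and each possible value $\xi$ of its datum, use one day on which $k$ sends $\mathbf 1\{\zeta_k=\xi\}$, with reading $\hat q_{k,\xi}$. Pay player $l$ the additional amount

$$\sum_{\xi_{-l}}f(\xi_{-l})\prod_{k\ne l}\hat q_{k,\xi_k}-K\sum_{k,\xi}\hat q_{k,\xi}.$$

Choose the constant $K$ so large that this is nonincreasing in every reading. It is then nondecreasing in every bit, so Lemma 2 and backward induction give optimality.

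Given the data, the readings are independent, so the payment has mean $f(\zeta_{-l})-K(N-1)$. Each sender's numbers sum to one, so the remaining expected totals are constant. □

**Step 3: The block.** For each pair $(i,j(i))$, take the profile $\beta=\beta^i$ of (G3), with $s=-1$ if $\kappa_i<0$ and $s=1$ otherwise. Choose $\alpha$ as in Appendix B, so that (8) is onto $H$ for all these pairs. Since $(m_i\mathbf 1^{\mathsf T},0)\in H$, we can choose matrices $G_{ik}$, $k\in W_i$, that give

$$M_i=m_i\mathbf 1^{\mathsf T},\qquad M_{j(i)}=0. \tag{9}$$

Put $\epsilon=1/T$ and $T_\delta=\sum_{t<T}\delta^t$. The block has three phases.

*Main days.* The players use $\alpha$ for $T$ days. Afterwards, for each $i\in I$, each witness $k\in W_i$ privately draws a day $t<T$ with probability $\delta^t/T_\delta$. Its *note* $z_{ik}$ is $a_k^t$ if $e^t=1$, and is empty otherwise. Its *tilt* is

$$\Delta_{ik}=G_{ik}(z_{ik},\cdot)/\alpha_k(z_{ik}),$$

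or zero for an empty note.

*Contest days.* There is one such day for each $i\in I$. Players $i$ and $j(i)$ use their components of $\beta^i$. Witness $k$ uses $\beta^i_k+\epsilon\Delta_{ik}$, which is a probability vector for large $T$. Player $i$ receives the stake

$$\frac{T_\delta}{\epsilon}\big(e-\rho(\beta^i)\big),$$

and its partner receives $\kappa_i$ times this amount. Let $X_l$ be the sum of player $l$'s stakes. Then $\lambda\cdot X=0$ and $|X_l|=O(T^2)$.

*Corrections.* For each player $l$ in turn, Lemma 3 pays a function $f_l$, defined next. The other players' data are their notes and their contest-day actions.

**Step 4: The corrections.** Fix $l$. Let $z$ list the other players' notes, and let $\mathbf b$ and $\mathbf y$ list the actions and signals of the contest days. Write $P_z(\mathbf b_{-l},\mathbf y\mid\mathbf b_l)$ for the product, over those days, of the other players' action probabilities and the signal probabilities. Write $P_z(\mathbf y\mid\mathbf b_l)$ for its sum over $\mathbf b_{-l}$.

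The latter is a polynomial in $\epsilon$. Let $\tilde P_z$ be its part of degree at most one. Let $u_l^\delta(\mathbf b)$ be $l$'s discounted stage payoff on the contest days. We choose $f_l(z,\mathbf b_{-l},\mathbf y)$ so that, for all $z,\mathbf b_l,\mathbf y$,

$$\sum_{\mathbf b_{-l}}P_z(\mathbf b_{-l},\mathbf y\mid\mathbf b_l)\big[u_l^\delta(\mathbf b)+f_l\big]=\big[\tilde P_z(\mathbf y\mid\mathbf b_l)-P_z(\mathbf y\mid\mathbf b_l)\big]X_l(\mathbf y). \tag{10}$$

For fixed $z$ and $\mathbf y$, this is a linear system whose matrix is a Kronecker product over the contest days. At $\epsilon=0$, every factor has full row rank by (G2), because each contest has a witness other than $l$ with $n$ actions. The system therefore has a uniformly bounded right inverse for small $\epsilon$.

The right side of (10) is $O(\epsilon^2T^2)=O(1)$. Hence $f_l$ is bounded independently of $T$.

A pure strategy of $l$ makes $\mathbf b_l$ a function of $\mathbf y$. Summing (10) over $\mathbf y$ gives the following fact. For *every* strategy of $l$, its expected total from the last two phases equals a constant plus the expectation of $X_l$ under $\tilde P$.

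**Step 5: Incentives.** The law $\tilde P$ has a simple interpretation. Let $J$ be the number of pairs $(i,k)$ with $k\in W_i\setminus\{l\}$. Draw one of these pairs uniformly and secretly. That witness uses $\beta_k^i+J\epsilon\Delta_{ik}$ in that contest, and all the other tilts are removed. Since $P_z$ is affine in each tilt separately, this experiment has law $\tilde P_z$.

We show that compliance is optimal in this experiment even if $l$ is told which contest was drawn, but not which witness.

In an untilted contest, $l$'s expected stake is at most zero, with equality under compliance, by (G3). Such contests also reveal nothing about the notes. When $l$ is a witness, it has no stake at all.

It remains to consider a drawn contest $i$ in which $l\in\{i,j(i)\}$. Given $l$'s history on the main days, Bayes' rule gives, for each day $t$ with $e^t=1$,

$$\Pr(a_k^t=a_k)=\frac{\alpha_k(a_k)\,D_{lk}(\alpha)(a_l^t,a_k)}{\rho(a_l^t,\alpha_{-l})}.$$

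Suppose that $l$ plays $b_l$ in this contest. Averaging over the witness, and weighting by the probability that this contest is drawn, the tilt adds

$$\sum_{t<T}\delta^te^t\,\frac{M_l(a_l^t,b_l)}{\rho(a_l^t,\alpha_{-l})}$$

to the expectation of $(T_\delta/\epsilon)\,e$. By (9), this quantity does not depend on $b_l$, and it is zero for the partner. Compliance is therefore optimal in the drawn contest too.

It follows that, after any history of the main days, the best continuation value of $l\in I$ is attained by compliance. It equals a constant plus

$$\sum_{t<T}\delta^te^t\,\frac{m_l(a_l^t)}{\rho(a_l^t,\alpha_{-l})}.$$

Given $a_l^t$, the term for day $t$ has expectation $\delta^tm_l(a_l^t)$. Adding the stage payoff gives $\delta^tu_l(\alpha)$, so $l$ is indifferent on every main day. In Case 2, player $h$ has no stakes, has a constant continuation value, and plays a stage best response.

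The block is thus stable. Its stakes cancel in $\lambda\cdot x$, while its other transfers and its number of additional days are bounded. Hence (4) holds, and Lemma 1 completes the proof. □
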